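# Optimal dimension-free rates of convergence under Hölderian error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a known closed convex set, of a nonconvex function whose first $p$ derivatives are Lipschitz continuous. We assume a projection-type error bound with exponent $1/\gamma$ and proper separation of isocost surfaces, both with uniform constants. We count the evaluations of these derivatives needed to reach residual $\varepsilon$, in the worst case over all dimensions. If $\gamma<p$, then $O(\log\log(1/\varepsilon))$ evaluations suffice. If $\gamma\ge p$, $\gamma>1$ and the constants of the class are large enough, the optimal number is of exact order $\varepsilon^{-(p+1)/p+2/\gamma}$, even for randomized algorithms. For $p\ge2$ the lower bound uses box constraints, and the complexity jumps at $\gamma=p$. For $\gamma>p$ we also find the exact order when separation is dropped and when all stationary points are minimizers. In the latter case, some algorithm has iterates converging at a rate uniform over the class if and only if $\gamma<p+1$.

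## 1. Introduction

An error bound guarantees that a point with a small residual lies near the solution set. Such bounds replace strong convexity in the analysis of degenerate problems; see the survey of Pang [14]. They have mostly been used to show that a given algorithm converges at least at a given rate. Here we ask for the best rate that any algorithm can obtain from them.

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,$$

where $X\subseteq\Re^n$ is closed and convex. Write $[\cdot]_X^+$ for the projection onto $X$, let

$$r(x)=\|x-[x-\nabla f(x)]_X^+\|,$$

and let $S=\{x\in X: r(x)=0\}$ be the stationary set. A Hölderian error bound has the form

$$\operatorname{dist}(x,S)\le K\,r(x)^{1/\gamma},\qquad \gamma\ge1. \tag{1}$$

For $\gamma=1$, Luo and Tseng [10] proved linear convergence of feasible descent methods, provided stationary points of different cost stay apart. Luo [9] obtained (1) on bounded sets for semianalytic problems. He also showed that for $\gamma>1$ the function values of these methods converge like $k^{-1/(\gamma-1)}$. (This is the rate supplied by Theorem 4 of [9]; Theorem 5 there prints it as $k^{1-\gamma}$.) He left the convergence of the iterates open.

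Later work shows that, for $\gamma<2$, these assumptions imply a Łojasiewicz gradient inequality [7,8], and hence convergence of the iterates [1]. The restriction $\gamma<2$ also appears in superlinear convergence results for proximal Newton methods, under convexity [12] or an error bound relative to a smaller solution set [8]; see also [6].

Sharp lower bounds are known without an error bound [3] and, for first-order methods, under gradient inequalities [11,16]. They do not settle our question. The gradient inequality that implies (1) is $f-\min f\le C\|\nabla f\|^{1+1/\gamma}$. For this inequality, [11] gives the lower bound $k^{-(\gamma+1)/(\gamma-1)}$, which is far from Luo's rate.

We consider all algorithms that evaluate $f$ and its first $p$ derivatives, assumed Lipschitz continuous. The table gives the number of evaluations needed to reach $r(x)\le\varepsilon$. The bounds are worst-case over all dimensions and feasible sets. The lower bounds allow randomization and require the constant $K$ that defines the class in Sect. 2.1 to be large enough.

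| Assumptions | $\gamma<p$ | $\gamma=p$ | $\gamma>p$ |
|---|---|---|---|
| (1) alone | $O(\log\log\frac1\varepsilon)$ | $O(\varepsilon^{-\frac{p+1}p})$ | $\Theta(\varepsilon^{-\frac{p+1}p})$ |
| (1) and separation | $O(\log\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-\frac{p-1}p})$ if $p\ge2$ | $\Theta(\varepsilon^{-\frac{p+1}p+\frac2\gamma})$ |
| (1) and $S=\arg\min_X f$ | $O(\log\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-\frac{p+1}p+\frac{p+1}\gamma})$ |

In this worst-case sense, our results have four consequences.

(a) Luo's rate for the function values is optimal among all first-order algorithms.

(b) The restriction $\gamma<2$ for second-order methods is intrinsic to constrained nonconvex problems. At $\gamma=2$ the complexity jumps from $O(\log\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/2})$.

(c) Without separation, an error bound with $\gamma>p$ does not improve the order of complexity.

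(d) For $\gamma\ge2$, no first-order algorithm has iterates that converge to a stationary point at any uniform rate.

Section 2 defines the problem classes and proves the upper bounds. Section 3 constructs the problems that give the lower bounds, which are the main contribution. Section 4 lists the cases that remain open.

## 2. Upper bounds on the rate of convergence

### 2.1. Problem classes and algorithms

Fix an integer $p\ge1$ and scalars $\gamma\ge1$, $K\ge1$. A *problem* consists of a closed convex set $X\subseteq\Re^n$ with $n$ arbitrary, a point $x^0\in X$, and a function $f\in C^p(\Re^n)$. We require $S\ne\emptyset$, $f(x^0)-\inf_Xf\le K$, and, in the operator norm,

$$\|\nabla^jf(x)-\nabla^jf(y)\|\le K\|x-y\|\qquad\forall x,y\in X,\quad 1\le j\le p. \tag{2}$$

The following are the two assumptions of [9], with uniform constants.

**Assumption 1 (Error bound).** *Inequality (1) holds for every $x\in X$ with $r(x)\le1/K$.*

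**Assumption 2 (Separation of isocost surfaces).** *If $x,y\in S$ and $f(x)\ne f(y)$, then $\|x-y\|\ge1/K$.*

Let $\mathcal E$ be the class of problems satisfying Assumption 1, and $\mathcal L$ the class satisfying both assumptions. Let $\mathcal M$ consist of the problems in $\mathcal E$ whose stationary points are all global minimizers; for these we write $f^*$ for the optimal value. Thus $\mathcal M\subseteq\mathcal L\subseteq\mathcal E$. Put

$$\nu_{\mathcal E}=\frac{p+1}p,\qquad \nu_{\mathcal L}=\frac{p+1}p-\frac2\gamma,\qquad \nu_{\mathcal M}=\frac{p+1}p-\frac{p+1}\gamma .$$

An *algorithm of order $p$* knows $X,x^0,p,\gamma,K$. At the query $x^k$ it receives $f(x^k),\dots,\nabla^pf(x^k)$. It then chooses the next query $x^{k+1}\in X$ and an estimate $\hat x^{k+1}\in X$ as measurable functions of the answers so far and a random seed. We set $\hat x^0=x^0$. Only queries are counted.

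For a class $\mathcal C$, let $N_{\mathcal C}(\varepsilon)$ be the least $N$ such that some algorithm achieves $\min_{k\le N}r(x^k)\le\varepsilon$ with probability at least $1/2$ on every problem in $\mathcal C$. Throughout, $\varepsilon$ is sufficiently small. In this section, $c$ and $C$ denote positive constants depending only on $p,\gamma,K$.

### 2.2. A descent method

Let $P_k$ be the Taylor polynomial of degree $p$ of $f$ at $x^k$. By (2), for $y\in X$,

$$|f(y)-P_k(y)|\le K\|y-x^k\|^{p+1},\qquad\|\nabla f(y)-\nabla P_k(y)\|\le K\|y-x^k\|^p. \tag{3}$$

We use the regularized Taylor method of [2,4,13], with the model minimized globally:

$$x^{k+1}\in\arg\min_{y\in X}\big\{P_k(y)+2K\|y-x^k\|^{p+1}\big\}. \tag{4}$$

For $p=1$ this is gradient projection. From (3) and (4),

$$f(x^{k+1})\le f(y)+3K\|y-x^k\|^{p+1}-K\|x^{k+1}-x^k\|^{p+1}\qquad\forall y\in X. \tag{5}$$

For $k\ge1$ let $g_k=(2p+3)K\|x^k-x^{k-1}\|^p$. Taking $y$ to be the current iterate in (5) gives

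$$f(x^{k-1})-f(x^k)\ge c\,g_k^{(p+1)/p}. \tag{6}$$

Hence at most $Ct^{-\nu_{\mathcal E}}$ indices satisfy $g_k>t$. The point $x^k$ is stationary for the model it minimizes, and the gradient of that model at $x^k$ is within $g_k$ of $\nabla f(x^k)$. Therefore

$$r(x^k)\le g_k,\qquad\langle\nabla f(x^k),x^k-y\rangle\le g_k\|x^k-y\|\quad\forall y\in X. \tag{7}$$

### 2.3. Convergence analysis

**Theorem 1.** *If $\gamma<p$, then $N_{\mathcal E}(\varepsilon)\le C\log\log(1/\varepsilon)$.*

*Proof.* Let $a=p/\gamma>1$ and $A=(2K^{p+1})^{1/(a-1)}$. By (6) and (7), at most $C$ steps of (4) give $r(x^k)\le\min\{1/K,1/(2A)\}$. From then on, put $\rho=Kr(x^k)^{1/\gamma}$ and let $x^{k+1}$ minimize

$$\|y-[y-\nabla P_k(y)]_X^+\|\quad\text{over } y\in X,\ \|y-x^k\|\le\rho .$$

On this set the objective differs from $r(y)$ by at most $K\rho^p$, and the set meets $S$ by Assumption 1. Thus $r(x^{k+1})\le2K\rho^p$, that is, $Ar(x^{k+1})\le(Ar(x^k))^a$. After $i$ such steps the residual is at most $2^{-a^i}$. □

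The idea that a model of sufficiently high order overcomes degeneracy also appears, for growth conditions, in Gebken and Ulbrich [5]. We turn to $\gamma\ge p$.

**Theorem 2.** *Let $\gamma\ge p$. For the method (4), the number of indices with $g_k>\varepsilon$ is at most $C\varepsilon^{-\nu}$ if $\nu>0$, and at most $C\log(1/\varepsilon)$ if $\nu=0$, where:*

(a) *$\nu=\nu_{\mathcal E}$ on $\mathcal E$;*

(b) *$\nu=\nu_{\mathcal L}$ on $\mathcal L$;*

(c) *$\nu=\nu_{\mathcal M}$ on $\mathcal M$;*

(d) *$\nu=\nu_{\mathcal M}$ on the problems in $\mathcal L$ with $X=\Re^n$, provided $p\le3$ and $\gamma>p$.*

*Proof.* Part (a) was noted after (6). Let $\bar x^k$ be a point of $S$ nearest to $x^k$. By (7) and Assumption 1, there is a constant $g_*\in(0,1/K]$ such that $g_k\le g_*$ implies

$$\|x^k-\bar x^k\|\le Kg_k^{1/\gamma}<\frac1{3K},\qquad\|x^k-x^{k-1}\|<\frac1{3K}. \tag{8}$$

At most $C$ indices have $g_k>g_*$. Let $J(t)=\{k:t<g_k\le2t\}$. By summation over $t=2^{-i}g_*$, it suffices to prove

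$$|J(t)|\le Ct^{-\nu}\qquad\text{for }0<2t\le g_*. \tag{9}$$

(b) The indices with $g_k\le g_*$ form at most $C$ runs of consecutive integers. Within a run, (8) gives $\|\bar x^k-\bar x^{k-1}\|<1/K$, so $f(\bar x^k)$ has a constant value $\upsilon$ by Assumption 2. Put $e_k=f(x^k)-\upsilon$. Stationarity of $\bar x^k$, together with (2) and (7), yields

$$-K\|x^k-\bar x^k\|^2\le e_k\le g_k\|x^k-\bar x^k\|+K\|x^k-\bar x^k\|^2 .$$

So the indices of $J(t)$ in this run satisfy $|e_k|\le Ct^{2/\gamma}$. By (6), their values $e_k$ are at least $ct^{(p+1)/p}$ apart. This proves (9).

(c) Let $k$ be the first index in $J(t)$. Taking $y=\bar x^k$ in (5) gives $f(x^{k+1})-f^*\le Ct^{(p+1)/\gamma}$. Then (6) gives $|J(t)|\le2+Ct^{-\nu_{\mathcal M}}$.

(d) For $p=1$ this is (b), so let $p\in\{2,3\}$. Fix a run and an index $k\in J(t)$ in it, and put

$$h(s)=f(\bar x^k+s(x^k-\bar x^k))-\upsilon .$$

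Let $\approx$ denote equality up to $Ct^{(p+1)/\gamma}$. Since $h(0)=h'(0)=0$, Taylor's formula gives scalars $A,B$ with $h(s)\approx As^2+Bs^3$ and $h'(s)\approx2As+3Bs^2$ on $[-1,1]$. Also $h(1)=e_k$, and $h'(1)\approx0$ because $|h'(1)|\le Ct^{1+1/\gamma}$. Hence $A\approx3e_k$, $B\approx-2e_k$ and $h(-1)\approx5e_k$. Applying (5) with $y=\bar x^k$ and with $y=2\bar x^k-x^k$, we get

$$e_{k+1}\le\min\{0,5e_k\}+\eta,\qquad\eta=Ct^{(p+1)/\gamma}.$$

Among the indices of $J(t)$ in the run, at most one therefore has $e_k>\eta$. By (6), at most $Ct^{-\nu_{\mathcal M}}$ have $|e_k|\le\eta$. Those with $e_k<-\eta$ satisfy $e_{k+1}\le4e_k$ and $|e_k|\le C$, so there are at most $C\log(1/t)$ of them. Since $\nu_{\mathcal M}>0$, (9) follows. □

On $\mathcal M$ we can also estimate the function values, the distances to $S$, and the iterates. For $\gamma>p$ define

$$d_k=k^{-\frac{p}{(p+1)(\gamma-p)}}.$$

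**Theorem 3.** *Let $\gamma>p$ and apply (4) to a problem in $\mathcal M$. For all $k\ge C$,*

$$f(x^k)-f^*\le Cd_k^{p+1},\qquad\min_{i\le k}\operatorname{dist}(x^i,S)\le Cd_k .$$

*If $\gamma<p+1$, then $x^k$ converges to some $x^*\in S$, and $\|x^k-x^*\|\le Cd_k^{p+1-\gamma}$ for $k\ge C$.*

*Proof.* Since $d_k^\gamma=k^{-1/\nu_{\mathcal M}}$, Theorem 2(c) gives an index $i<k$ with $g_i\le Cd_k^\gamma$. Then $\operatorname{dist}(x^i,S)\le Cd_k$, and (5) gives $f(x^k)-f^*\le f(x^{i+1})-f^*\le Cd_k^{p+1}$.

Now let $\gamma<p+1$ and $t=d_k^\gamma$. If $j>k$ and $g_j>t$, then (6) gives $\|x^j-x^{j-1}\|\le C(f(x^{j-1})-f(x^j))/t$. These steps have total length at most $Cd_k^{p+1-\gamma}$. By (9), the steps with $g_j\le t$ have total length at most

$$C\sum_{i\ge1}(2^{-i}t)^{1/p-\nu_{\mathcal M}}=C\sum_{i\ge1}(2^{-i}t)^{(p+1-\gamma)/\gamma}\le Cd_k^{p+1-\gamma}.$$

The sequence thus converges at the stated rate, and its limit is stationary by (7). □

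For $p=1$, the first estimate is Luo's rate $k^{-1/(\gamma-1)}$, and the last is the rate obtainable from [1,8]. We show next that all three are optimal for every $p$.

## 3. Lower bounds on the rate of convergence

In this section $\gamma\ge p$, and $c,C,K_0$ denote positive constants depending only on $p$ and $\gamma$. We call a function *regular* if its derivatives of orders $1,\dots,p$ are bounded by $C$ and $C$-Lipschitz. When applying Leibniz's rule, we treat the Lipschitz constant of a $p$th derivative as a bound of order $p+1$.

The constructions use two lengths,

$$w=\varepsilon^{1/p}\ \le\ d=\varepsilon^{1/\gamma}.$$

The algorithm is made to follow a chain of links of length $w$ and slope $\varepsilon$. The error bound holds because stationary points lie within $O(d)$ of the whole chain, in a direction that the derivatives do not reveal.

### 3.1. A preliminary result

Fix a nondecreasing $C^\infty$ function $\theta$ with $\theta(t)=0$ for $t\le0$ and $\theta(t)=1$ for $t\ge1$. For $a\in\{p,\gamma\}$ define $\sigma_a$ by

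$$\sigma_a(0)=0,\qquad\sigma_a'(t)=(1-\theta(t-1))\,t_+^a+\theta(t-1).$$

Then $\sigma_a$ is regular, vanishes for $t\le0$, and satisfies $\sigma_a'(t)\ge\min\{t_+,1\}^a$. Write $\sigma=\sigma_p$. Also let

$$\varphi(t)=1-\theta(2t-2)+\theta(2t-2)(2-t)_+^{p+1}.$$

This function is regular and nonincreasing. It equals $1$ for $t\le1$ and $(2-t)_+^{p+1}$ for $t\ge3/2$.

The next lemma adapts the chain function of Carmon, Duchi, Hinder and Sidford [3].

**Lemma 1.** *For every integer $T\ge1$ and every $\ell\in[0,1]$, there is $G\in C^\infty(\Re^T)$ such that:*

(a) *$Tw^{p+1}\le G\le CTw^{p+1}+2\varepsilon(\ell+5d)$;*

(b) *$\|\nabla G\|\le C\varepsilon\sqrt T$, and $\|\nabla^jG\|\le Cw^{p+1-j}$ for $2\le j\le p+1$;*

(c) *$\partial_iG\le0$ everywhere, with equality when $x_i\ge2$;*

(d) *$\|\nabla G(x)\|\ge\varepsilon$ whenever $|x_T|\le\ell+4d$;*

(e) *if $|x_j|<w$ for all $j\ge i$, then $G(x)=G(x_1,\dots,x_i,0,\dots,0)$.*

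*Proof.* Put $\Psi(t)=\theta(t-1)$ and $\Phi(t)=\int_{-\infty}^t\theta(4-|s|)\,ds$. With $\xi_0=2$, define

$$H(\xi)=\sum_{i=1}^T\big[\Psi(\xi_{i-1})\Phi(\xi_i)-\Psi(-\xi_{i-1})\Phi(-\xi_i)\big].$$

Each summand is nondecreasing in both of its variables, and $\partial_iH=0$ for $|\xi_i|\ge4$. Suppose $|\xi_T|\le3$, and let $i\ge1$ be the first index with $|\xi_i|\le3$. Then $|\xi_{i-1}|\ge2$, so $\partial_iH\ge1$.

The summands and their derivatives are bounded, and each variable occurs in at most two of them. Hence $|H|\le CT$ and $\|\nabla H\|\le C\sqrt T$. The Cauchy–Schwarz inequality gives $\|\nabla^jH\|\le C$ for $2\le j\le p+1$.

Define $\omega$ by $\omega(0)=0$ and

$$\omega'(t)=\varepsilon\,\theta(|t|/w-1)\,\theta\big(5-(|t|-\ell)/d\big).$$

This derivative equals $\varepsilon$ for $2w\le|t|\le\ell+4d$, and vanishes for $|t|\le w$ and for $|t|\ge\ell+5d$. Set

$$G(x)=E-w^{p+1}H(x/w)-\omega(x_T),$$

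with the constant $E$ chosen so that $\inf G=Tw^{p+1}$. Properties (a)–(c) follow. Property (d) comes from $H$ when $|x_T|\le3w$, and from $\omega$ otherwise. Under the hypothesis of (e), the summands of index greater than $i$ vanish, as does $\omega(x_T)$. □

### 3.2. A general framework for lower bounds

Let $B$ be either $\{0\}$ or the box $[0,d]^2$. Consider a $C^p$ function $F(x,b)$, to be minimized over $\Re^{T+1}\times B$, with residual $r_F$ and stationary set $S_F$. We use the following conditions.

(H1) On the feasible set, $F$ is nonnegative and regular, and $F(0,0)\le C$.

(H2) On the feasible set, $\partial F/\partial x_i\le0$, with equality when $x_i\ge2$.

(H3) If $1\le i\le T+1$ and $|x_j|<w$ for all $j\ge i$, then $F(x,b)$ is unchanged when the coordinates $x_j$ with $j>\min\{i,T\}$ are set to zero.

(H4) $r_F(x,b)\ge c\varepsilon$ at feasible points with $|x_T|,|x_{T+1}|<w$.

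(H5) $S_F$ is a finite union of closed convex sets, each containing a point with $\|x\|\le2$. Moreover, $\operatorname{dist}((x,b),S_F)\le Cr_F(x,b)^{1/\gamma}$ at feasible points with $r_F\le c$.

Let $U$ be an $n\times(T+1)$ matrix with orthonormal columns $u_1,\dots,u_{T+1}$, and let $R=4\sqrt{T+1}$. On $X=\Re^n\times B$, with starting point $(0,0)$, define

$$f_U(z,b)=\big(1-\theta(\|z\|/R-2)\big)F(U^\top z,b)+\lambda\,\sigma(\|z\|-R). \tag{10}$$

Under (H1), $F(U^\top z,b)\le CR$ for $\|z\|\le3R$, while the derivatives of the cutoff are at most $C/R$. So the first term is regular. We take $\lambda$ to be one plus the constant bounding its gradient. Then $f_U$ is nonnegative and regular on $X$, and $f_U(0,0)\le C$. All these constants are independent of $n$ and $T$.

**Lemma 2.** *Assume (H1) and (H2). The residual $r$ of $f_U$ is at least $1$ when $\|z\|\ge R+1$, and otherwise*

$$2r(z,b)^2\ge r_F(U^\top z,b)^2+(\|z\|-R)_+^{2p}. \tag{11}$$

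*Its stationary set is $S=\{(z,b):\|z\|\le R,\ (U^\top z,b)\in S_F\}$. If (H5) also holds, then $f_U$ satisfies Assumption 1 for $K\ge K_0$.*

*Proof.* The first claim follows from the choice of $\lambda$. For $\|z\|\le R$ the two residuals agree. Let $R<\|z\|<R+1$, $x=U^\top z$ and $m=\lambda\sigma'(\|z\|-R)$. By (H2),

$$\langle U\nabla_xF,z\rangle=\sum_ix_i\,\partial_iF\ge-2\sum_i|\partial_iF|\ge-\tfrac R2\|\nabla_xF\|.$$

Therefore

$$\|\nabla_zf_U\|^2\ge\|\nabla_xF\|^2+m^2-m\|\nabla_xF\|\ge\tfrac12(\|\nabla_xF\|^2+m^2).$$

The $b$-components of the two residuals agree. This proves (11) and the description of $S$.

Assume (H5), and let $r=r(z,b)$ be small. By (11), within distance $Cr^{1/\gamma}$ of $(z,b)$ there is a point $(z',b')$ with $(U^\top z',b')\in S_F$. Since $\gamma\ge p$, (11) also gives $\|z'\|\le R+e$ with $e=Cr^{1/\gamma}$.

This point lies in the preimage of one convex piece of $S_F$. That preimage contains a point $(z'',b'')$ with $\|z''\|\le2\le R/2$. Move from $(z',b')$ toward $(z'',b'')$ by the fraction $e/(e+R/2)$. The resulting point has $z$-component of norm at most $R$, so it belongs to $S$. The move has length at most $4e$. □

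The next lemma is a version of the random rotation argument of [3,15].

**Lemma 3.** *Assume (H1)–(H4), and fix an algorithm of order $p$ and an integer $N\ge T$. There exist $n$ and $U$ such that the run on $f_U$ has the following property with probability at least $3/4$. If $k\le N$ and $(z,b)$ is the query or estimate of index $k$, with $\|z\|\le3R$, then*

$$|\langle u_j,z\rangle|<w\qquad\forall j>\min\{k,T\}. \tag{12}$$

*In this event, the queries of index $0,\dots,T-1$ have residual at least $c\varepsilon$.*

*Proof.* Draw $U$ uniformly. Consider an auxiliary run in which query $k$ is answered using (10) with the columns of index greater than $\min\{k+1,T\}$ replaced by zero. Its query and estimate of index $k$ depend only on the seed and on $u_1,\dots,u_{\min\{k,T\}}$.

Given these data, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-T$. Hence $\langle u_j,z\rangle^2$ has conditional mean at most $9R^2/(n-T)$ when $\|z\|\le3R$. The auxiliary run thus violates (12) with probability at most

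$$\frac{18(N+1)(T+1)R^2}{(n-T)w^2},$$

which is below $1/4$ for large $n$.

If there is no violation, every auxiliary answer up to index $N$ is the true answer. For $\|z\|\le3R$ this follows from (H3), whose hypothesis is an open condition. For $\|z\|>3R$ the function does not depend on $U$. By induction, the two runs coincide. Averaging over $U$ gives the first claim, and the second follows from (H4) and Lemma 2. □

### 3.3. Problems whose stationary points are minimizers

**Theorem 4.** *Let $\gamma>p$ and $K\ge K_0$. The following statements hold even if $\mathcal M$ is restricted to unconstrained problems.*

(a) *$N_{\mathcal M}(\varepsilon)\ge c\,\varepsilon^{-\nu_{\mathcal M}}$.*

(b) *For every algorithm of order $p$ and every $k\ge C$, there is a problem in $\mathcal M$ on which, with probability at least $3/4$,*

$$f(\hat x^k)-f^*\ge c\,d_k^{p+1},\qquad\operatorname{dist}(\hat x^k,S)\ge c\,d_k .$$

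(c) *Let $\delta_k\to0$. Suppose some algorithm of order $p$ has the following property on every problem in $\mathcal M$: with probability at least $1/2$, there is $x^*\in S$ with $\|\hat x^k-x^*\|\le\delta_k$ for all $k$. Then $\gamma<p+1$, and $\delta_k\ge c\,d_k^{p+1-\gamma}$ for $k\ge C$.*

*Proof.* Take $G$ from Lemma 1 with

$$T=\lceil(d/w)^{p+1}\rceil,\qquad\ell=\min\{1,d^{p+1-\gamma}\}.$$

Then $G\ge d^{p+1}$, and $\|\nabla^jG\|\le Cd^{p+1-j}$ for $0\le j\le p+1$. Let $B=\{0\}$, $\alpha=(x_T-\ell)/d$ and $\beta=x_{T+1}/d$. With the convention $0/0=0$, define

$$\Lambda(\alpha,\beta)=\frac{\varphi(\alpha)\varphi(\beta)}{\varphi(\alpha)+\varphi(\beta)},$$

$$F(x)=\Lambda(\alpha,\beta)\,G(x_1,\dots,x_T)+\sigma(-x_T-d)+\sigma(-x_{T+1}-d).$$

We first check that $\Lambda$ is regular. Where $\min\{\alpha,\beta\}<7/4$, its denominator is bounded below. Where $\alpha,\beta>3/2$, it is positively homogeneous of degree $p+1$ in $(2-\alpha,2-\beta)$ and has a locally Lipschitz $p$th derivative away from $(2,2)$. Homogeneity extends this property across $(2,2)$. Finally, $\Lambda=0$ where $\max\{\alpha,\beta\}\ge2$.

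Leibniz's rule now gives (H1), and Lemma 1 gives (H2) and (H3). Every factor and summand of $F$ is nonnegative and nonincreasing in each coordinate. Their contributions to a partial derivative therefore never cancel.

The zero set of $F$ is

$$Z=\{x_T\ge\ell+2d,\ x_{T+1}\ge-d\}\cup\{x_{T+1}\ge2d,\ x_T\ge-d\}. \tag{13}$$

Let $r=\|\nabla F(x)\|<1$ and $\mu=\max\{\alpha,\beta\}$. The $\sigma$-terms give $(-x_j-d)_+\le r^{1/p}$ for $j=T,T+1$. There are two cases.

*Case 1: $\mu\ge3/2$.* The derivative of $\Lambda$ in its larger argument has absolute value at least $|\varphi'(\mu)|/4$. Hence $r\ge c\,d^p(2-\mu)_+^p$, and

$$\operatorname{dist}(x,Z)\le d(2-\mu)_++r^{1/p}\le Cr^{1/p}.$$

*Case 2: $\mu<3/2$.* Here $\Lambda\ge c$. If $x_T\ge-4d$, Lemma 1(d) gives $r\ge c\varepsilon$. Otherwise the first $\sigma$-term gives the same bound. Thus

$$\operatorname{dist}(x,Z)\le3d+2r^{1/p}\le Cr^{1/\gamma}.$$

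It follows that $S_F=Z$ and that (H4) and (H5) hold. By Lemma 2, $f_U$ satisfies Assumption 1 and vanishes on its stationary set. Since $f_U\ge0$, the problem belongs to $\mathcal M$.

(a) Lemma 3 gives $N_{\mathcal M}(c\varepsilon)\ge T\ge\varepsilon^{-\nu_{\mathcal M}}$, and we rescale $\varepsilon$.

(b) Choose $\varepsilon$ so that $d=d_{k+1}$, which makes $T=k+1$. Work in the event of Lemma 3. If $\|\hat x^k\|\le2R$, then (12) holds for $j=T,T+1$. Consequently $f_U(\hat x^k)\ge d^{p+1}/2$, and (13) gives $\operatorname{dist}(\hat x^k,S)\ge d$. If $\|\hat x^k\|>2R$, both quantities exceed a positive constant.

(c) Keep $d=d_{k+1}$, choose $N\ge T$ with $\delta_N<d$, and apply Lemma 3 with this $N$. The event of that lemma and the event in the hypothesis have a common outcome.

Suppose $\delta_k<\ell$. Since $\|x^*\|\le R$, both $\hat x^k$ and $\hat x^N$ have norm at most $3R$. Applying (12) to $\hat x^N$ gives $\langle u_{T+1},x^*\rangle<2d$. By (13), we must then have $\langle u_T,x^*\rangle\ge\ell+2d$. But $|\langle u_T,\hat x^k\rangle|<w$, so $\|\hat x^k-x^*\|>\ell$, a contradiction.

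Hence $\delta_k\ge\min\{1,d_{k+1}^{p+1-\gamma}\}$ for all $k\ge C$. As $\delta_k\to0$, both conclusions follow. □

Theorems 3 and 4(c) settle the uniform version of Luo's question on the iterates, on $\mathcal M$ and for all algorithms at once. When $\gamma\ge p+1$, minimizers can lie arbitrarily close to the current estimate while all those the algorithm can find are a unit distance away. The theorem rules out a uniform rate; it does not assert divergence on a single fixed problem.

### 3.4. Problems with separated isocost surfaces

For $p=1$ we have $\nu_{\mathcal L}=\nu_{\mathcal M}$, so Theorem 4 already matches Theorem 2(b) when $\gamma>1$. For $p\ge2$, the class $\mathcal L$ is strictly harder than $\mathcal M$.

**Theorem 5.** *If $\gamma\ge p\ge2$ and $K\ge K_0$, then $N_{\mathcal L}(\varepsilon)\ge c\,\varepsilon^{-\nu_{\mathcal L}}$. This holds already for problems whose only constraints are bounds on two variables, with bounds depending on $\varepsilon$.*

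*Proof.* Take $G$ from Lemma 1 with $\ell=0$ and $T=\lfloor c_1d^2/w^{p+1}\rfloor$. Since $\varepsilon/d\to0$, a small constant $c_1$ ensures

$$0\le G\le d^2/4,\qquad\|\nabla G\|\le Cd .$$

Let $B=[0,d]^2$ and write $y=x_T$. Define

$$q(x,b)=b_1\Big(\frac{G(x_1,\dots,x_T)}d-b_2\Big)-\frac{b_2^2}2+\varepsilon(d-b_2)\,\varphi(y/d),$$

$$F(x,b)=\varphi(y)\big[2+\sigma(2)+q(x,b)-\sigma(y-2d)\big]+\sigma(-y-d).$$

On the feasible set, the derivative of order $j$ of $b_1G/d$ is bounded by $\|\nabla^jG\|+j\|\nabla^{j-1}G\|/d$. For $1\le j\le p+1$ this is at most $C$, by the bounds above, Lemma 1(b) and $w\le d$. The derivative of order $j$ of the last term of $q$ is at most $C\varepsilon d^{1-j}\le C$, because $\gamma\ge p$. Thus $q$ and $F$ are regular there.

Also $|q|\le1$, so the bracket is at least $1$ for $y\le2$. Conditions (H1)–(H3) follow. As before, all contributions to each $\partial F/\partial x_i$ are nonpositive.

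Consider the convex sets

$$Z_1=\{y=2d,\ b=0\},\qquad Z_2=\{y\ge2,\ b\in B\}.$$

On $Z_1$, all partial derivatives vanish except $\partial F/\partial b_1=G/d\ge0$. On $Z_2$ the gradient vanishes. Both sets are therefore stationary, with values $2+\sigma(2)$ and $0$, and they are at least a unit apart. Let $Z=Z_1\cup Z_2$, and consider a feasible point at which $r=r_F$ is below a small constant. We bound its distance $D$ to $Z$.

*Case 1: $y\ge3/2$.* Then $r\ge|\varphi'(y)|\ge(2-y)_+^p$, so $D\le r^{1/p}$.

*Case 2: $y<3/2$ and $|y|>4d$.* The $\sigma$-terms give $r\ge c\min\{|y|/2,1\}^p$. Hence $D\le2|y|\le Cr^{1/p}$.

In the remaining cases $|y|\le4d$, so $\varphi(y)=1$ and $D\le8d$. Whenever $\partial F/\partial b_i\le0$, the corresponding component of the residual has magnitude $\min\{d-b_i,|\partial F/\partial b_i|\}$.

*Case 3: $|y|\le4d$ and $b_2>d/2$.* Here $\partial F/\partial b_1\le-d/4$. If $b_1\le d/2$, then $r\ge d/4$. If $b_1>d/2$, then $r\ge\|\nabla G\|/2\ge\varepsilon/2$. Either way $r\ge\varepsilon/4$, so $D\le Cr^{1/\gamma}$.

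*Case 4: $|y|\le4d$ and $b_2\le d/2$.* Now $-\partial F/\partial b_2=b_1+b_2+\varepsilon\varphi(y/d)\in[0,3d]$, and so

$$6r\ge b_1+b_2+\varepsilon\varphi(y/d).$$

If $y\le3d/2$, this gives $r\ge c\varepsilon$, and again $D\le Cr^{1/\gamma}$. If $3d/2<y\le2d$, the last term of $q$ gives

$$r\ge|\partial F/\partial y|\ge\varepsilon(2-y/d)^p\ge(2d-y)^\gamma .$$

If $y>2d$, then $r\ge\sigma'(y-2d)\ge(y-2d)^\gamma$. In these last two situations, $D\le\|b\|+|y-2d|\le6r+r^{1/\gamma}$.

Thus $S_F=Z$ and (H5) holds. The residual estimates in Cases 3 and 4 also give (H4). By Lemma 2, $f_U$ satisfies Assumption 1. It satisfies Assumption 2 because $f_U(z,b)=F(U^\top z,b)$ on $S$ and $U^\top$ is nonexpansive. Lemma 3 now gives

$$N_{\mathcal L}(c\varepsilon)\ge T\ge c\,d^2/w^{p+1}=c\,\varepsilon^{-\nu_{\mathcal L}}.\qquad\square$$

Here the chain descends along the corner $b=(d,d)$. The stationary points that secure the error bound lie at the opposite corner, at a higher cost. They are concealed by a term of size $\varepsilon d$ that varies over a length $d$, and such a term is regular exactly when $\gamma\ge p$. This explains the jump between Theorems 1 and 5. By Theorem 2(d), constraints are necessary for this exponent when $p\in\{2,3\}$ and $\gamma>p$.

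### 3.5. The error bound alone

To treat $\mathcal E$, we show that an arbitrary smooth function can be extended to one that satisfies an error bound.

**Lemma 4.** *Let $\gamma>p$, let $h\in C^p(\Re^n)$, and let $u\in\Re^m$ be a unit vector. Put*

$$f_0(z,y)=h(z)+\sigma_\gamma(\|y\|),\qquad\Gamma=\{(z,y):\langle u,y\rangle>\|y\|/2\}.$$

*There is a function $f$ such that $f-f_0$ and its derivatives up to order $p+1$ are bounded by $C$ and vanish outside $\Gamma$, and*

$$\operatorname{dist}(\zeta,\{\nabla f=0\})\le C\|\nabla f(\zeta)\|^{1/\gamma}\qquad\text{whenever }\|\nabla f(\zeta)\|\le c.$$

*Proof.* Let $\rho_j=\eta^j$, with $\eta\in(0,1/5]$ chosen below. We define functions $f_j$ and sets $Z_j$ inductively, starting from $Z_0=\emptyset$. Call $\zeta$ *eligible at stage $j$* if

$$\operatorname{dist}(\zeta,\Gamma^c)\ge2\rho_j,\qquad\|\nabla f_{j-1}(\zeta)\|\le(2+4^\gamma)\rho_j^\gamma .$$

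Let $Q_j$ be a maximal set of eligible points at distance at least $3\rho_j$ from each other and from $Z_{j-1}$. Put $Z_j=Z_{j-1}\cup Q_j$. Every eligible point is then within $3\rho_j$ of $Z_j$. Define

$$f_j(\zeta)=f_{j-1}(\zeta)-\sum_{a\in Q_j}\langle\nabla f_{j-1}(a),\zeta-a\rangle\,\big(1-\theta(2\|\zeta-a\|/\rho_j-1)\big).$$

The summands are supported in disjoint balls of radius $\rho_j$, at distance at least $\rho_j$ from $\Gamma^c$ and from $Z_{j-1}$. Hence

$$\|\nabla^i(f_j-f_{j-1})\|\le C_1\rho_j^{\gamma+1-i},\qquad0\le i\le p+1,$$

where $C_1$ does not depend on $\eta$. These bounds are summable because $\gamma>p$. So $f=\lim f_j$ has the stated smoothness and support properties, and every point of every $Z_j$ is stationary for $f$. Fix $\eta$ so that $C_1\sum_{i\ge1}\eta^{i\gamma}\le1$.

We claim that $\|\nabla f(\zeta)\|\le\rho_j^\gamma$, with $j\ge1$, implies $\operatorname{dist}(\zeta,Z_j)\le9\rho_j$. We may assume $\operatorname{dist}(\zeta,Q_j)>\rho_j$. Then stage $j$ does not change the gradient at $\zeta$, so $\|\nabla f_{j-1}(\zeta)\|\le2\rho_j^\gamma$. If $\operatorname{dist}(\zeta,\Gamma^c)\ge2\rho_j$, then $\zeta$ is eligible and the claim holds.

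Otherwise, write $\zeta=(z,y)$. Since $f_{j-1}=f_0$ at distance less than $\rho_{j-1}$ from $\Gamma^c$, we have $\|\nabla h(z)\|\le2\rho_j^\gamma$ and $\|y\|\le2\rho_j$. The point $(z,4\rho_ju)$ is at distance $2\sqrt3\,\rho_j\in[2\rho_j,\rho_{j-1})$ from $\Gamma^c$, and is therefore eligible. It is within $6\rho_j$ of $\zeta$, which proves the claim.

Choosing $j$ with $\rho_{j+1}^\gamma<\|\nabla f(\zeta)\|\le\rho_j^\gamma$ gives the error bound with $C=9/\eta$ and $c=\eta^\gamma$. □

**Theorem 6.** *If $\gamma>p$ and $K\ge K_0$, then $N_{\mathcal E}(\varepsilon)\ge c\,\varepsilon^{-(p+1)/p}$, even for unconstrained problems.*

*Proof.* Take $F=G$ with $\ell=0$, $B=\{0\}$ and $T=\lceil w^{-(p+1)}\rceil$. Conditions (H1)–(H4) hold by Lemma 1. Let $m=32T$. A run of any algorithm on

$$f_0(z,y)=f_U(z)+\sigma_\gamma(\|y\|),\qquad y\in\Re^m,$$

started at the origin, can be simulated using queries to $f_U$. By Lemma 3, for some $U$ its first $T$ queries have gradient norm at least $c\varepsilon$ with probability at least $3/4$.

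Draw $u$ uniformly from the unit sphere of $\Re^m$, independently of this run. Each query lies in $\Gamma$ with probability at most $4/m$. Hence, for some $u$, with probability at least $5/8$ the first $T$ queries both avoid $\Gamma$ and have gradient norm at least $c\varepsilon$.

Let $f$ be given by Lemma 4 for $h=f_U$ and this $u$. In the event just described, the first $T$ queries and answers are the same for $f$ as for $f_0$. Since $\gamma>p$, the function $\sigma_\gamma(\|y\|)$ is regular. So $f$ is regular and coercive, satisfies $f(0)-\inf f\le C$, and defines a problem in $\mathcal E$. Thus $N_{\mathcal E}(c\varepsilon)\ge T\ge\varepsilon^{-(p+1)/p}$. □

This is the order obtained in [3] with no error bound at all. For $\gamma>p$, the improvement in Theorem 2(b) therefore depends on Assumption 2.

## 4. Concluding remarks

For $\gamma>p$ and large $K$, we have determined the dimension-free evaluation complexity of the classes $\mathcal E$, $\mathcal L$ and $\mathcal M$. The single method (4), which does not use $\gamma$, is optimal for all three. On $\mathcal L$ with $p\ge2$, the complexity passes from at most doubly logarithmic to polynomial at $\gamma=p$.

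These results count evaluations only; the subproblems in Theorem 1 and in (4) can be hard to solve when $p\ge2$. The lower bounds use problems that depend on the accuracy, so they do not exclude faster asymptotic convergence on an individual problem.

Several cases remain open. We have not proved matching lower bounds for the entries of the table marked $O(\cdot)$. The box in Theorem 5 shrinks with $\varepsilon$, and we do not know the optimal exponent over the nonnegative orthant. For unconstrained problems in $\mathcal L$ with $\gamma>p$, Theorems 2(d) and 4 give the exponent $\nu_{\mathcal M}$ when $p\le3$. For $p\ge4$, our results place it between $\nu_{\mathcal M}$ and $\nu_{\mathcal L}$.

## References

1. Attouch, H., Bolte, J. (2009): On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16
2. Birgin, E.G., Gardenghi, J.L., Martínez, J.M., Santos, S.A., Toint, Ph.L. (2017): Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. **163**, 359–368
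3. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A. (2020): Lower bounds for finding stationary points I. Math. Program. **184**, 71–120
4. Cartis, C., Gould, N.I.M., Toint, Ph.L. (2020): Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. SIAM J. Optim. **30**, 513–541
5. Gebken, B., Ulbrich, M. (2026): Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236
6. Li, G., Mordukhovich, B.S., Zhu, J. (2024): Generalized metric subregularity with applications to high-order regularized Newton methods. arXiv:2406.13207
7. Li, G., Pong, T.K. (2018): Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. **18**, 1199–1232
8. Liu, R., Pan, S., Wu, Y., Yang, X. (2022): An inexact regularized proximal Newton method for nonconvex and nonsmooth optimization. arXiv:2209.09119
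9. Luo, Z.-Q. (2000): New error bounds and their applications to convergence analysis of iterative algorithms. Math. Program. **88**, 341–355
10. Luo, Z.-Q., Tseng, P. (1993): Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178
11. Masiha, S., Kiyavash, N., Thiran, P. (2026): Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278
12. Mordukhovich, B.S., Yuan, X., Zeng, S., Zhang, J. (2023): A globally convergent proximal Newton-type method in nonsmooth convex optimization. Math. Program. **198**, 899–936
13. Nesterov, Yu., Polyak, B.T. (2006): Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205
14. Pang, J.S. (1997): Error bounds in mathematical programming. Math. Program. **79**, 299–332
15. Woodworth, B., Srebro, N. (2016): Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems **29**
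16. Yue, P., Fang, C., Lin, Z. (2023): On the lower bound of minimizing Polyak–Łojasiewicz functions. Proceedings of the 36th Conference on Learning Theory
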